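# Stochastic Convex Optimization with Dependent Data: Adapting to Unknown Mixing and Unknown Tails Is Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the samples in stochastic convex optimization come from a process with mixing time $\tau_{\rm mix}$, the best possible error after $T$ samples is of order $\sqrt{\tau_{\rm mix}/T}$. Existing methods that do not know $\tau_{\rm mix}$ lose logarithmic factors. We show that this loss is unnecessary. On a bounded domain, one algorithm attains the optimal rate up to a universal constant, using one subgradient per sample and knowing neither the mixing time nor the Lipschitz constant. More generally, we determine the minimax rate for every $\beta$-mixing profile combined with every tail profile of the gradients. Plain SGD attains it with a tuned stepsize. Our algorithm attains it for all profiles at once if it sees the Lipschitz constant of each sample, and it does not need this information for bounded gradients or polynomial profiles. The starting point is an observation of Liu: on a bounded domain, a very large gradient costs only its norm, not its squared norm. We show that the same holds for a long stretch of dependent gradients.

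## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathcal X}F(x)\triangleq\mathbb E_{z\sim\pi}[f(x,z)],$$
where $\mathcal X$ is a convex set of diameter $D$ and each $f(\cdot,z)$ is convex. In round $t$, the learner picks one point and receives a subgradient of $f(\cdot,z_t)$ there. If the $z_t$ are independent draws from $\pi$ and the losses are $G$-Lipschitz, Stochastic Gradient Descent (SGD) has the optimal error $GD/\sqrt T$.

In reinforcement learning, time series and distributed optimization, the samples are dependent and only mix toward $\pi$. Duchi, Agarwal, Johansson and Jordan [11] showed that an error of order $GD\sqrt{\tau_{\rm mix}/T}$ is then unavoidable. They also analyzed SGD with a stepsize chosen from the mixing time. That quantity is rarely known and is expensive to estimate. Dorfman and Levy [9] therefore designed a method that does not need it, with a rate that is optimal up to factors of $\log T$.

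It is not clear in advance that these factors can be removed. For example, not knowing the distance to the optimum provably costs a logarithmic factor [4]. Moreover, the learner usually knows even less than this setting assumes. The process may mix only polynomially fast, and the gradients may be heavy-tailed. To our knowledge, the optimal rate under both difficulties is unknown even when all parameters are given. This raises the following question:

<p align="center"><i>What is the best rate for dependent, possibly heavy-tailed data, and what does it cost not to know the dependence or the tails?</i></p>

### 1.1 Contributions

Our answer is:

<p align="center"><i>On a bounded domain, slow mixing acts as a heavy tail, and adapting to both costs only a constant factor.</i></p>

Let $\tau(u)$ be the time needed to mix to accuracy $u$ on average, and let $Q(u)$ be the upper $u$-quantile of the Lipschitz constant of a sample. Define $r_T$ by
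$$r_T=\int_0^1Q(u)\min\Big\{1,\frac{\tau(u)Q(u)}{T\,r_T}\Big\}\,du.\tag{1}$$

- The minimax error is $\Theta(Dr_T)$ for every pair $(\tau,Q)$, with universal constants. Unmodified SGD attains it with a tuned stepsize (Theorems 1 and 2).
- Our main result is one algorithm that attains $O(Dr_T)$ for all pairs simultaneously, with one subgradient per sample (Theorem 3). In full generality it observes the Lipschitz constant of each sample. Without that information it pays an additive term, which is negligible for bounded gradients and for all polynomial profiles.

These results have the following applications.

- For Markov chains, we obtain $O(GD\sqrt{\tau_{\rm mix}/T})$ without knowing $\tau_{\rm mix}$ or $G$. This closes the logarithmic gap between [9] and [11].
- The rate $T^{-1/2}$ is attainable if and only if $\int_0^1\tau Q^2<\infty$.
- For mixing coefficients $k^{-a}$ and tail index $p$, the optimal exponent is $\min\{\frac12,\frac a{a+1}\cdot\frac{p-1}p\}$, and it is attained without knowing $a$ or $p$.

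### 1.2 Discussion on [9]

The method of Dorfman and Levy is the closest to ours. It feeds a multilevel Monte Carlo gradient estimator into AdaGrad. The estimator has $\log T$ levels, and each contributes to both its variance and its sample cost. Their analysis covers finite-state chains with bounded gradients. We use a different mechanism, lose no logarithm, and allow arbitrary $\beta$-mixing processes with integrable Lipschitz constants.

Their work is more general in other respects. They need only $F$ to be convex, whereas we follow [11] in assuming that each sample loss is convex. They also treat smooth nonconvex problems and temporal difference learning.

### 1.3 Discussion on Other Works

The idea we build on is due to Liu [15], who used boundedness of the domain to show that classical online algorithms are optimal under conditionally unbiased heavy-tailed noise. See also the independent work [12]. Mixing data are not considered in [15].

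For bounded gradients and mixing coefficients $k^{-a}$, the bounds of [1, 11] give $T^{-a/(2a+1)}$ after tuning. Ma et al. [16] report the better exponent $\min\{\frac12,\frac a{a+1}\}$ for mini-batch SGD with a tuned batch size, under the stronger $\phi$-mixing condition. That exponent also appears in empirical process bounds under entropy conditions [8]. We therefore do not claim it as a new upper bound for $p=\infty$. Smooth problems with Markovian noise are studied in [3], and heavy tails under the Polyak–Łojasiewicz condition in [18].

We also borrow several tools.

- The function $\tau Q$ and the argument of Lemma 3 come from Doukhan, Massart and Rio [10, 17].
- Our telescoping over past iterates is a truncated form of the Poisson equation method [2].
- The hard instance is a signed version of a classical model of long-range dependence [5].
- The selection rule is of Lepski type [13].
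- Estimating a function difference by a gradient at a random point of a segment is taken from [7, 19].
- Discarding record-breaking gradients is a variant of a device in [6].

## 2 Preliminary

**Notation.** We use $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The symbol $\lesssim$ hides a universal constant. The norm is Euclidean and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The Lebesgue measure of $A\subseteq(0,1)$ is $|A|$, and integrals without limits or a measure are over $(0,1)$. Total variation $d_{\rm TV}$ takes values in $[0,1]$.

Let $\mathcal F_t=\sigma(z_1,\dots,z_t)$, with $\mathcal F_0$ trivial, and let $P_{s,t}$ be the conditional law of $z_t$ given $\mathcal F_s$. An algorithm may use fresh random coins in each round, independent of the data. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the coins of the first $t$ rounds, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal G_t]$. The law of $z_t$ given $\mathcal G_s$ is still $P_{s,t}$.

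**Assumption 1.** The following conditions hold.

- $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $D$.
- For each $z$ in a standard Borel space, $f(\cdot,z)$ is convex and has a subgradient $g(x,z)$ with $\|g(x,z)\|\le L(z)$ at every $x\in\mathcal X$. The maps $f,g,L$ are measurable, and $F$ is finite.
- There is a nonincreasing integrable $Q:(0,1)\to(0,\infty)$ such that $\Pr[L(z)>b]\le|\{Q>b\}|$ for all $b\ge0$, both for $z\sim\pi$ and for each $z=z_t$.
- There are $1=\beta_0\ge\beta_1\ge\cdots\to0$ such that $\mathbb E[d_{\rm TV}(P_{s,t},\pi)]\le\beta_{t-s}$ for all $0\le s<t$.

Under Assumption 1, $F$ is Lipschitz and has a minimizer $x^\star$. Define
$$\tau(u)\triangleq\#\{k\ge0:\beta_k>u\},\qquad R\triangleq\tau Q,\qquad\Psi_T(\lambda)\triangleq\int Q\cdot\Big(1\wedge\frac R{T\lambda}\Big).$$
Note that $\tau\ge1$, and that $\tau(u)>k$ if and only if $u<\beta_k$. The function $\Psi_T$ is positive, continuous and nonincreasing, so it has a unique fixed point $r_T$, which is (1). For $n\le T$ we have $\Psi_n(Tr_T/n)=r_T\le Tr_T/n$. Hence
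$$r_n\le(T/n)\,r_T.\tag{2}$$

*Remark 1.* The last condition involves one future sample and holds only on average over the past, as in [1]. It is implied by classical $\beta$-mixing of a stationary process. It requires neither stationarity nor the Markov property.

*Remark 2.* For independent data, $\tau\equiv1$. If $\int Q^p\le\sigma^p$ with $p\in(1,2]$, then $1\wedge x\le x^{p-1}$ gives $r_T\le\sigma T^{1/p-1}$, the heavy-tailed rate in [15].

## 3 The Minimax Rate

### 3.1 New Rate for SGD

> **Algorithm 1** (SGD)
>
> **Input:** $x_1\in\mathcal X$, stepsize $\eta>0$
>
> **for** $t=1$ **to** $T$: $\quad g_t=g(x_t,z_t),\quad x_{t+1}=\Pi_{\mathcal X}(x_t-\eta g_t)$
>
> **Output:** $\bar x_T=\frac1T\sum_{t=1}^Tx_t$

**The heavy-tailed argument.** For any vectors $g_t$ and any $y\in\mathcal X$, optimality of the projection gives
$$\langle g_t,x_t-y\rangle\le\frac{\|x_t-y\|^2-\|x_{t+1}-y\|^2}{2\eta}+\langle g_t,x_t-x_{t+1}\rangle-\frac{\|x_t-x_{t+1}\|^2}{2\eta}.$$
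The usual bound on the last two terms is $\eta\|g_t\|^2/2$. Liu [15] observed that one should also use $\|x_t-x_{t+1}\|\le D$. We need this observation in the form
$$\sum_{t=1}^T\langle g_t,x_t-y\rangle\le\frac{D^2}{2\eta}+\sum_{t=1}^T\Big(\frac{\eta\|g_t\|^2}2\wedge D\|g_t\|\Big).\tag{3}$$

**Dependence as a heavy tail.** As motivation, suppose that a fraction $du$ of the time is spent in bursts, during which a gradient of norm $Q(u)$ repeats for $\tau(u)$ rounds. A burst acts like one gradient of norm $R(u)$, and bursts arrive at rate $du/\tau(u)$. Inequality (3) then suggests an error of
$$\frac{D^2}{\eta T}+\int\frac{\eta R^2\wedge DR}{\tau}=D\big(\lambda+\Psi_T(\lambda)\big)\qquad\text{for }\eta=\frac D{T\lambda}.$$
The two terms balance at $\lambda=r_T$.

**The general case.** An arbitrary process has no such bursts, but the same accounting works. We charge dependence at short lags to the movement of the iterates, which is a second-order cost. We charge long lags and large Lipschitz constants to the diameter, which is a first-order cost. This gives the following lemma, proved in Appendix A.

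**Lemma 1.** *Under Assumption 1, fix integers $n\ge1$ and $t_0\ge0$. Let $J=\{t_0+1,\dots,t_0+n\}$ and $r=r_n$. There is a random variable $W_{t_0}\ge0$, with $\mathbb E[W_{t_0}]\le6r$, that has the following property.*

*Let $\lambda\ge r$. Let $y\in\mathcal X$ be $\mathcal G_{t_0}$-measurable and let $x_t\in\mathcal X$ be $\mathcal G_{t-1}$-measurable for $t\in J$. Suppose that*
$$\mathbb E[\|x_{t+1}-x_t\|\mid\mathcal F_t]\le\frac D{n\lambda}L(z_t)\quad\text{whenever }t,t+1\in J.$$
*Then $\Gamma\triangleq\frac1{nD}\sum_{t\in J}[F(x_t)-F(y)-f(x_t,z_t)+f(y,z_t)]$ satisfies*
$$|\mathbb E[\Gamma]|\le8r\qquad\text{and}\qquad\Pr[|\Gamma|>W_{t_0}+2\lambda]\le38r^2/\lambda^2.$$

The first-order costs are all collected in $W_{t_0}$, which does not depend on $\lambda$, $y$ or the iterates. This will be essential in Section 4.

**Theorem 1.** *Under Assumption 1, SGD with $\eta=D/(Tr_T)$ satisfies $\mathbb E[F(\bar x_T)-F(x^\star)]\le10Dr_T$.*

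*Proof.* Apply Lemma 1 with $n=T$, $t_0=0$, $\lambda=r_T$ and $y=x^\star$. By convexity,
$$F(\bar x_T)-F(x^\star)\le D\Gamma+\frac1T\sum_t\langle g_t,x_t-x^\star\rangle.$$
By (3) and the tail condition, the expectation is at most $8Dr_T+Dr_T/2+D\int Q\cdot(1\wedge\frac Q{Tr_T})$. The integral is at most $r_T$ because $Q\le R$. ∎

### 3.2 Lower Bound

The next theorem shows that $Dr_T$ cannot be improved for any pair of profiles. Its proof, in Appendix B, constructs the bursts described above.

**Theorem 2.** *Fix $D>0$, $T\ge1$, and any $Q$ and $(\beta_k)$ as in Assumption 1. Let $\mathcal X=[-D/2,D/2]$, $f(x,z)=zx$ and $L(z)=|z|$. There are two stationary processes satisfying Assumption 1 such that any possibly randomized estimator $\hat x(z_1,\dots,z_T)\in\mathcal X$ has $\mathbb E[F(\hat x)-F(x^\star)]\ge Dr_T/50$ under one of them.*

The estimator may know both profiles and see the samples in full.

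## 4 Adaptation without Loss

The stepsize in Theorem 1 depends on $r_T$. We remove this dependence by keeping one SGD run for each *scale* $\lambda\in\{2^j:j\in\mathbb Z\}$, where $\lambda$ is a guess for $r_T$. The first half of the data trains these runs. The second half compares neighboring runs. Below, $\lambda,\mu,\nu$ always denote scales.

> **Algorithm 2** (Multiscale SGD, MSGD)
>
> **Input:** $x_1\in\mathcal X$, diameter $D$, horizon $T\ge2$
>
> Set $n=\lfloor T/2\rfloor$, $S_0=0$, and $x_1^\lambda=x_1$ for all $\lambda$.
>
> **for** $t=1$ **to** $2n$:
>
> 1. Let $\Lambda_t=\{\lambda:S_{t-1}/n\le\lambda<S_{t-1}\}$. Give its $i$-th smallest element the weight $w_t(\lambda)=\frac1{i(i+1)}$. Draw $\lambda_t=\lambda$ with probability $w_t(\lambda)$, and set $\lambda_t=\infty$ with the remaining probability.
> 2. Let $q_t^\infty=x_1$. If $t\le n$, let $q_t^\lambda=x_t^\lambda$. If $t>n$, let $q_t^\lambda=\bar x^{2\lambda}+\xi_t(\bar x^\lambda-\bar x^{2\lambda})$, where $\bar x^\lambda=\frac1n\sum_{s=1}^nx_s^\lambda$ and $\xi_t\sim{\rm Uniform}[0,1]$ is drawn independently.
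> 3. Query $g_t=g(q_t^{\lambda_t},z_t)$. Set $\ell_t=\|g_t\|$ (**Option I**) or $\ell_t=L(z_t)$ (**Option II**). Set $S_t=(S_{t-1}^2+\ell_t^2)^{1/2}$.
> 4. Let $\hat g_t^\lambda=g_t/w_t(\lambda)$ if $\lambda=\lambda_t$ and $\ell_t\le S_{t-1}$. Otherwise let $\hat g_t^\lambda=0$.
> 5. If $t\le n$, set $x_{t+1}^\lambda=\Pi_{\mathcal X}\big(x_t^\lambda-\frac D{n\lambda}\hat g_t^\lambda\big)$.
>
> Say that $\mu$ *passes* if $\hat\Delta^\mu\triangleq\frac1n\sum_{t=n+1}^{2n}\langle\hat g_t^\mu,\bar x^\mu-\bar x^{2\mu}\rangle\le10D\mu$.
>
> **Output:** $\hat x=\bar x^{\hat\lambda}$, where $\hat\lambda$ is the smallest $\lambda\ge S_{2n}/n$ such that every $\mu\ge\lambda$ passes. If $S_{2n}=0$, output $x_1$.

Scales above $\Lambda_t$ have never left $x_1$, and scales below it are never needed again. Thus MSGD stores $O(\log T)$ vectors.

**Theorem 3.** *Under Assumption 1, MSGD satisfies*
$$\mathbb E[F(\hat x)-F(x^\star)]\lesssim\begin{cases}Dr_T+D\log^2T\int_0^{1/T}Q&\text{with Option I},\\[2pt] Dr_T&\text{with Option II}.\end{cases}$$

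If $Q\equiv G$, then (1) gives $r_T\ge G/\sqrt T$, while the additional term is $GD\log^2T/T$. So for bounded gradients, Option I is also optimal up to a universal constant, for every mixing profile.

A standard grid search over $\log T$ stepsizes has two sources of loss. We explain how MSGD avoids them, and give the proof in Appendix C.

**Sharing the queries.** Dividing the queries equally would leave each run a $1/\log T$ fraction. However, the $i$-th run aims at an error $2^{i-1}$ times that of the first. It can therefore tolerate the extra noise caused by receiving only a $1/(i(i+1))$ fraction. Its queries are spread over the whole phase, so it loses no time for mixing.

**Selecting a run.** Runs with $\lambda\ll r_T$ may be bad, and a union bound over them would cost an unbounded factor. But to reach any bad run, the descending scan must pass the *first* bad run, whose identity is fixed by the training phase. The tests along the way telescope into a single comparison involving that run. One deviation bound therefore controls all the small scales.

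*Remark 3.* If $T$ is unknown, run MSGD on consecutive segments of lengths $2,4,8,\dots$ and report the last completed output. Each segment satisfies Assumption 1 by convexity of $d_{\rm TV}$. By (2), only a constant factor is lost.

## 5 Applications

### 5.1 Markov Chains with Unknown Mixing Time

**Corollary 1.** *Suppose that the first two conditions of Assumption 1 hold with $L\le G$. Let $(z_t)$ be a Markov chain with stationary law $\pi$, any initial law, and mixing time $\tau_{\rm mix}=\min\{k\ge1:\sup_zd_{\rm TV}(P^k(z,\cdot),\pi)\le1/4\}$. Then MSGD with Option I satisfies*
$$\mathbb E[F(\hat x)-F(x^\star)]\lesssim GD\sqrt{\tau_{\rm mix}/T}.$$

*Proof.* We use the standard bound $\sup_zd_{\rm TV}(P^k(z,\cdot),\pi)\le2^{-\lfloor k/\tau_{\rm mix}\rfloor}$ [14, Section 4.5]. It lets us take $Q\equiv G$ and $\beta_k=2^{-\lfloor(k-1)/\tau_{\rm mix}\rfloor}$ for $k\ge1$. By (1),
$$Tr_T^2\le G^2\int\tau=G^2\sum_{k\ge0}\beta_k\le3G^2\tau_{\rm mix}.$$
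Now apply Theorem 3. ∎

### 5.2 When the Independent Rate Survives

**Corollary 2.** *Under Assumption 1, $r_T\to0$, $Tr_T\to\infty$ and $Tr_T^2\to\int\tau Q^2\in(0,\infty]$. Hence the minimax error is $O(T^{-1/2})$ if and only if $\int\tau Q^2<\infty$.*

*Proof.* The number $A=Tr_T$ solves $A=T\int Q\cdot(1\wedge R/A)$. If $A$ were bounded along a subsequence, the right side would diverge along it. So $A\to\infty$. Dominated convergence gives $r_T\to0$. Monotone convergence gives $Tr_T^2=\int Q\cdot(A\wedge R)\to\int QR$. ∎

This integral condition is the one in the central limit theorem of [10]. Corollary 2 shows that it is also the exact threshold for nonsmooth convex optimization.

### 5.3 Polynomial Mixing and Polynomial Tails

**Corollary 3.** *Let $\beta_k=(k+1)^{-a}$ and $Q(u)=\sigma u^{-1/p}$, where $a\in(0,\infty)$ and $p\in(1,\infty]$. For $T\ge2$, up to constants depending only on $a$ and $p$, the minimax error is*
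$$\sigma D\times\begin{cases}T^{-1/2}&\frac1a+\frac2p<1,\\[2pt]\sqrt{\log T/T}&\frac1a+\frac2p=1,\\[2pt] T^{-\frac a{a+1}(1-\frac1p)}&\frac1a+\frac2p>1.\end{cases}$$
*MSGD attains it with either option.*

*Proof.* We may take $\sigma=1$ and $T$ large. Write $\asymp$ for equality up to constants depending on $a,p$. Let $A=Tr_T$ and $u_A=A^{-1/(1/a+1/p)}$. Since $u^{-1/a}/2\le\tau(u)\le u^{-1/a}$, equation (1) gives
$$\frac AT\asymp\int_0^{u_A}u^{-1/p}\,du+\frac1A\int_{u_A}^1u^{-1/a-2/p}\,du.$$
In the three cases, the right side is of order $1/A$, $(\log A)/A$ and $u_A^{1-1/p}$. These give $A^2\asymp T$, $A^2/\log A\asymp T$ and $u_A^{-1-1/a}\asymp T$, which are the stated rates.

The additional term for Option I is of order $DT^{-(1-1/p)}\log^2T$. It is negligible because $1-\frac1p>\min\{\frac12,\frac a{a+1}(1-\frac1p)\}$. ∎

## 6 Conclusion and Future Work

We determined the minimax rate of stochastic convex optimization for every combination of $\beta$-mixing and gradient tails, and showed that neither profile has to be known in order to attain it.

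Our guarantees hold in expectation and require a known diameter. The lower bound concerns the class in Assumption 1, and smaller classes, such as $\phi$-mixing processes with the same polynomial profile, may allow faster rates. Finally, the additional term for Option I can matter when mixing is fast and $p\le2$. We do not know whether it can be removed in that regime when only one subgradient per sample is observed.

## References

[1] A. Agarwal and J. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inf. Theory*, 2013.

[2] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. *NeurIPS*, 2023.

[4] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

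[5] D. R. Cox. Long-range dependence: a review. In *Statistics: An Appraisal*, 1984.

[6] A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.

[7] A. Cutkosky, H. Mehta and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[8] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. Preprint, 2024.

[9] R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.

[10] P. Doukhan, P. Massart and E. Rio. The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 1994.

[11] J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. *SIAM J. Optim.*, 2012.

[12] I. Fatkhullin, F. Hübler and G. Lan. Can SGD handle heavy-tailed noise? Preprint, 2025.

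[13] O. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.

[14] D. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.

[15] Z. Liu. Online convex optimization with heavy tails: old algorithms, new regrets, and applications. Preprint, 2025; short version in *ALT*, 2026.

[16] S. Ma, Z. Chen, Y. Zhou, K. Ji and Y. Liang. Data sampling affects the complexity of online SGD over dependent data. *UAI*, 2022.

[17] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[18] D. Sarkar, A. Chakrabartty and V. Aggarwal. High-probability PL-SGD with Markovian noise: optimal mixing and tail dependence. arXiv:2606.26316, 2026.

[19] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## A Missing Proofs for SGD

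Fix $n$ and write $r=r_n$. We first choose the lag $m$ and the level $M$ beyond which costs are charged to the diameter.

**Lemma 2.** *There are an integer $m\ge1$ and a number $M\ge0$ such that, with $\tilde Q=Q\wedge M$ and $c_k=\int_0^{\beta_k}Q\tilde Q$,*
$$mM\le nr,\qquad\int(Q-M)_++M\beta_m\le2r,\qquad v\triangleq\sum_{k=0}^{m-1}c_k\le nr^2.$$

*Proof.* If $R>nr$ everywhere, then $r=\int Q$, and we take $m=1$ and $M=0$.

Otherwise, let $u_*=\inf\{u:R(u)\le nr\}<1$. By (1), $\int_0^{u_*}Q\le r$. Choose $u_0\in(u_*,1)$ with $\int_0^{u_0}Q\le2r$, and set $m=\tau(u_0)$ and $M=Q(u_0)$.

Since $R$ is nonincreasing, $mM=R(u_0)\le nr$. Since $\beta_m\le u_0$, the second quantity is at most $\int_0^{u_0}(Q-M)+Mu_0\le2r$. Finally,
$$v=\int Q\,\tilde Q\,(\tau\wedge m)\le\int Q\cdot(R\wedge nr)=nr^2.\qquad∎$$

Let $\tilde L=L\wedge M$, and for $s<t$ define the $\mathcal F_s$-measurable variable
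$$\Phi_{s,t}\triangleq\int\tilde L\,d|P_{s,t}-\pi|.$$
The mixing condition gives $\mathbb E[\Phi_{s,t}]\le2M\beta_{t-s}$.

**Lemma 3.** *If a random variable $H\ge0$ satisfies $\Pr[H>b]\le|\{Q>b\}|$ for all $b\ge0$, then $\mathbb E[H\Phi_{s,t}]\le2c_{t-s}$.*

*Proof.* Both parts $(P_{s,t}-\pi)^\pm$ have mass $d_{\rm TV}(P_{s,t},\pi)\le1$. The positive part is dominated by $P_{s,t}$, whose mean is the law of $z_t$. The negative part is dominated by $\pi$. Hence, for $b,b'\ge0$,
$$\mathbb E\big[\mathbf 1\{H>b\}\,(P_{s,t}-\pi)^\pm(\tilde L>b')\big]\le\beta_{t-s}\wedge|\{Q>b\}|\wedge|\{\tilde Q>b'\}|.$$
By monotonicity, the right side equals $|\{u<\beta_{t-s}:Q(u)>b,\ \tilde Q(u)>b'\}|$. Integrate over $b$ and $b'$, and add the two parts. ∎

### A.1 Proof of Lemma 1

**Truncation.** Let $\tilde f(x,z)=f(x,z)$ if $L(z)\le M$, and $\tilde f(x,z)=Mf(x,z)/L(z)$ otherwise. Then $\tilde f(\cdot,z)$ is $\tilde L(z)$-Lipschitz and $(f-\tilde f)(\cdot,z)$ is $(L(z)-M)_+$-Lipschitz. With $\tilde F(x)=\mathbb E_\pi[\tilde f(x,z)]$, define
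$$h(x,x',z)=\tilde F(x)-\tilde F(x')-\tilde f(x,z)+\tilde f(x',z),\qquad X_t=h(x_t,y,z_t).$$
The $t$-th summand of $nD\Gamma$ differs from $X_t$ by at most $D[(L(z_t)-M)_++\int(Q-M)_+]$.

Also $|X_t|\le D(\tilde L(z_t)+\int\tilde Q)$. Therefore, for all $j\in J$ and $s<t$,
$$|X_j|\le2DM,\qquad\mathbb E[X_j^2]\le4D^2c_0,\qquad\mathbb E[|X_j|\Phi_{s,t}]\le4Dc_{t-s}.\tag{4}$$
The last bound uses Lemma 3 twice: with $H=L(z_j)$, and with $H=Q(u)$ for an independent uniform $u$.

**Telescoping.** Let $\eta=D/(n\lambda)$ and $\delta_j=\|x_{j+1}-x_j\|$. For $t\in J$ and $t_0\le s<t$,
$$X_t=h(x_{s+1},y,z_t)+\sum_{j=s+1}^{t-1}h(x_{j+1},x_j,z_t).$$
If $x,x'$ are $\mathcal G_j$-measurable and $j<t$, then $|\mathbb E_j[h(x,x',z_t)]|\le\|x-x'\|\Phi_{j,t}$. Consequently,
$$|\mathbb E_s[X_t]|\le D\Phi_{s,t}+U_{s,t},\qquad U_{s,t}\triangleq\sum_{j=s+1}^{t-1}\mathbb E_s[\delta_j\Phi_{j,t}].\tag{5}$$
The movement condition and Lemma 3 give $\mathbb E[\delta_j\Phi_{j,t}]\le\eta\,\mathbb E[L(z_j)\Phi_{j,t}]\le2\eta c_{t-j}$. Hence
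$$\mathbb E[U_{s,t}]\le2\eta v\qquad\text{whenever }t-s\le m.\tag{6}$$

**Decomposition.** Let $J'=\{t\in J:t\ge t_0+m\}$. For $t\in J'$, let $Y_t=X_t-\mathbb E_{t-m}[X_t]$. Set $Y=\sum_{t\in J'}Y_t$, $U=\sum_{t\in J'}U_{t-m,t}$, and
$$W_{t_0}=2r+\frac1n\sum_{t\in J}(L(z_t)-M)_++\int(Q-M)_++\frac1n\sum_{t\in J'}\Phi_{t-m,t}.$$
Lemma 2 gives $\mathbb E[W_{t_0}]\le6r$. It also gives $\sum_{t\in J\setminus J'}|X_t|\le2DmM\le2nDr$. Combining this with the truncation bound, (5) and (6), we obtain
$$|nD\Gamma-Y|\le nDW_{t_0}+U,\qquad\mathbb E[U]\le2n\eta v\le2nDr^2/\lambda.\tag{7}$$
Since $\mathbb E[Y]=0$ and $\lambda\ge r$, it follows that $|\mathbb E[\Gamma]|\le8r$.

**Variance.** Let $s<t$ lie in $J'$ and put $k=t-s$. The variable $Y_t$ is orthogonal to every bounded $\mathcal G_{t-m}$-measurable variable. Thus $\mathbb E[Y_sY_t]=0$ if $k\ge m$. If $k<m$, then
$$\mathbb E[Y_sY_t]=\mathbb E[X_sY_t]=\mathbb E\big[X_s(\mathbb E_s[X_t]-\mathbb E_{t-m}[X_t])\big].$$
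By (4), (5), (6) and $c_m\le c_k$, its absolute value is at most $8D^2c_k+8DM\eta v$.

Because $mM\eta\le Dr/\lambda\le D$, these bounds sum over $1\le k<m$ to at most $16D^2v$. In addition, $\mathbb E[Y_t^2]\le\mathbb E[X_t^2]\le4D^2v$. Therefore
$$\mathbb E[Y^2]\le36nD^2v\le36(nDr)^2.$$
Chebyshev's inequality gives $\Pr[|Y|>nD\lambda]\le36r^2/\lambda^2$, and Markov's inequality gives $\Pr[U>nD\lambda]\le2r^2/\lambda^2$. Together with (7), this proves the tail bound. ∎

## B Missing Proof for the Lower Bound

*Proof of Theorem 2.* Let $r=r_T$ and $\gamma=1\wedge\frac R{Tr}$, so that $\int Q\gamma=r$. We define one process for each $\theta\in\{-1,+1\}$.

**Construction.** Independently at each time $s\in\mathbb Z$, at most one burst is born. Its type $u\in(0,1)$ has sub-probability density $1/(4\tau(u))$. Given its type, it has a sign $\varepsilon\in\{-1,+1\}$ with mean $\theta\gamma(u)/2$. It covers the times $s,\dots,s+\tau(u)-1$.

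Let $z_t=\varepsilon Q(u)$ for the most recently born burst covering $t$, and let $z_t=0$ if there is none. This process is stationary, and we take $\pi$ to be its marginal law.

**Tails.** The expected number of bursts that cover $t$ and have type in a set $A$ is $|A|/4$. Hence $\Pr[|z_t|>b]\le|\{Q>b\}|/4$.

**Mixing.** Define $z_t'$ like $z_t$, but ignore the bursts born at or before time $t-k$. Then $z_t'$ is independent of $\mathcal F_{t-k}$, and
$$\Pr[z_t\ne z_t']\le\int\frac{(\tau-k)_+}{4\tau}\le\frac{|\{\tau>k\}|}4=\frac{\beta_k}4.$$
The triangle inequality through the law of $z_t'$ gives $\mathbb E[d_{\rm TV}(P_{t-k,t},\pi)]\le\beta_k/2$. So Assumption 1 holds.

**Separation.** Let $\rho_j$ be the probability that no burst born after time $t-j$ covers $t$. Then $\rho_j\ge3/4$. By independence,
$$\theta\,\mathbb E[z_t]=\sum_{j\ge0}\rho_j\int\frac{\mathbf 1\{\tau>j\}}{4\tau}\cdot\frac{\gamma Q}2\ge\frac{3r}{32}.$$
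Thus $F(x)-F(x^\star)\ge\frac{3r}{32}(\frac D2+\theta x)$.

**Indistinguishability.** The observations are a function of the bursts that meet $\{1,\dots,T\}$. Such a burst of type $u$ has $T+\tau(u)-1$ possible birth times. Birth times and types have the same law for both values of $\theta$. Given the type, the Kullback–Leibler divergence between the two laws of the sign is $\frac\gamma2\log\frac{1+\gamma/2}{1-\gamma/2}\le\gamma^2$.

By the chain rule, data processing and $\gamma\le\tau Q/(Tr)$, the divergence between the two laws of $(z_1,\dots,z_T)$ is at most
$$\int\frac{T+\tau-1}{4\tau}\gamma^2\le\frac14\Big(1+\frac1r\int Q\gamma\Big)=\frac12.$$
Pinsker's inequality bounds their total variation distance by $1/2$. Since $\hat x$ lies in an interval of length $D$, we have $\mathbb E_{\theta=1}[\hat x]-\mathbb E_{\theta=-1}[\hat x]\ge-D/2$. The two expected errors therefore sum to at least $3Dr/64$, and one of them exceeds $Dr/50$. ∎

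## C Missing Proofs for MSGD

Write $r=r_n$, so that $r\le3r_T$ by (2). Let $e^\lambda=F(\bar x^\lambda)-F(x^\star)\ge0$. Let $\mathcal H_t=\mathcal G_{t-1}\vee\sigma(z_t)$, so that conditioning on $\mathcal H_t$ averages over the coins of round $t$. We treat both options together.

### C.1 Costs Shared by All Scales

**The normalizer.** We have $S_{2n}\le\bar S\triangleq(\sum_{t\le2n}L(z_t)^2)^{1/2}$. As in the AdaGrad analysis of [15], we bound the square root before taking expectations. By Lemma 2 and $\|\cdot\|_2\le\|\cdot\|_1$,
$$\mathbb E[\bar S]\le\mathbb E\Big[\Big(\sum_t\tilde L(z_t)^2\Big)^{1/2}+\sum_t(L(z_t)-M)_+\Big]\le\sqrt{2nv}+4nr\le6nr.\tag{8}$$

**Discarded gradients.** Call $t$ a *record* if $\ell_t>S_{t-1}$. At a record, $\sqrt2S_{t-1}\le S_t\le\sqrt2\ell_t$. So the values of $S_t$ at records grow geometrically, and
$$\sum_{t\text{ record}}\ell_t\le\frac{\sqrt2}{1-2^{-1/2}}\max_t\ell_t\le5\max_{t\le2n}L(z_t).\tag{9}$$

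Let $\ell(x,z)=\|g(x,z)\|$ for Option I and $\ell(x,z)=L(z)$ for Option II. The part of a gradient that would be discarded in round $t$ is
$$o_t(x)\triangleq g(x,z_t)\,\mathbf 1\{\ell(x,z_t)>S_{t-1}\}.$$
We bound it by a variable $\kappa_t$, defined as follows.

- For Option II, let $\kappa_t=\ell_t\mathbf 1\{t\text{ record}\}$. Then $\|o_t(x)\|\le\kappa_t$ for every $x$.
- For Option I, let $\kappa_t=(I+1)^2\,\mathbb E[\ell_t\mathbf 1\{t\text{ record}\}\mid\mathcal H_t]$, where $I=\lceil\log_2n\rceil$. The set $\Lambda_t$ has at most $I$ elements, so each value in $\Lambda_t\cup\{\infty\}$ is drawn with probability at least $(I+1)^{-2}$. Hence
$$\|o_t(x_1)\|+\sum_{\mu\in\Lambda_t}\mathbb E[\|o_t(q_t^\mu)\|\mid\mathcal H_t]\le\kappa_t.\tag{10}$$

**The combined cost.** With $K=\sum_{t\le2n}\kappa_t$ and $W_0,W_n$ from Lemma 1, define
$$Z\triangleq r+\frac{\bar S+K}n+W_0+W_n,\qquad\psi(\lambda)\triangleq\mathbb E\big[(1\wedge Z/\lambda)^{3/2}\big].$$
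For Option II, (9) gives $K\le5\bar S$. For Option I, we combine (9) with
$$\mathbb E\Big[\max_{t\le T}L(z_t)\Big]\le Q(1/T)+T\int\big(Q-Q(1/T)\big)_+=T\int_0^{1/T}Q.$$
In both cases, by (8), $D\,\mathbb E[Z]$ is at most a universal constant times the bound in Theorem 3. It remains to prove
$$\mathbb E[F(\hat x)-F(x^\star)]\lesssim D\,\mathbb E[Z].\tag{11}$$

We will use three immediate facts about $\psi$. First, $\Pr[Z>\lambda]\le\psi(\lambda)$. Second, $\psi(\lambda)=1$ for $\lambda\le r$. Third, $r^2/\lambda^2\le\psi(\lambda)$ for $\lambda\ge r$.

**Lemma 4.** *For every $\lambda$, the variable $V_\lambda\triangleq\sum_{t\le2n}\sum_{\mu\le\lambda}\|\hat g_t^\mu\|^2$ satisfies $\mathbb E[V_\lambda]\lesssim(n\lambda)^2\psi(\lambda)$.*

*Proof.* In each round, at most one $\hat g_t^\mu$ is nonzero. Suppose that this happens for some $\mu\le\lambda$ that is the $i$-th smallest element of $\Lambda_t$. Then $2^{i-1}\le n\lambda/S_{t-1}$, so
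$$1/w_t(\mu)=i(i+1)\lesssim2^{(i-1)/4}\le(n\lambda/S_{t-1})^{1/4}.$$
Also $\ell_t\le S_{t-1}\le n\lambda$, so $S_t\le\sqrt2S_{t-1}\le\sqrt2n\lambda$. Using $\|g_t\|^2\le\ell_t^2=S_t^2-S_{t-1}^2$, we get
$$V_\lambda\lesssim\sqrt{n\lambda}\sum_{t:\,0<S_t\le\sqrt2n\lambda}\frac{S_t^2-S_{t-1}^2}{\sqrt{S_t}}\le\sqrt{n\lambda}\int_0^{\bar S^2\wedge2(n\lambda)^2}s^{-1/4}\,ds\lesssim(n\lambda)^2\Big(1\wedge\frac Z\lambda\Big)^{3/2}.\quad∎$$

### C.2 The Training Phase

**Lemma 5.** *For every $\lambda$, $\Pr[e^\lambda>6D\lambda]\lesssim\psi(\lambda)$.*

*Proof.* We may assume $\lambda\ge r$. Since $\mathbb E[\|\hat g_t^\lambda\|\mid\mathcal H_t]\le L(z_t)$, Lemma 1 applies to $(x_t^\lambda)_{t\le n}$ with $t_0=0$ and $y=x^\star$. Let $\Gamma$ be the resulting variable.

Let $\bar g_t=\mathbb E[\hat g_t^\lambda\mid\mathcal H_t]$ and $N=\sum_{t\le n}\langle\bar g_t-\hat g_t^\lambda,x_t^\lambda-x^\star\rangle$. This is a sum of martingale differences, so $\mathbb E[N^2]\le D^2\mathbb E[V_\lambda]$. By Lemmas 1 and 4, outside an event of probability $\lesssim\psi(\lambda)$,
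$$Z\le\lambda,\qquad V_\lambda\le(n\lambda)^2,\qquad N\le nD\lambda,\qquad\Gamma\le W_0+2\lambda.$$
Assume these four inequalities. Then $S_{t-1}\le n\lambda$ in every round, which leaves two cases.

- If $\lambda\in\Lambda_t$, then $g(x_t^\lambda,z_t)-\bar g_t=o_t(x_t^\lambda)$.
- If $\lambda\ge S_{t-1}$, then $x_t^\lambda=x_1$ and $\bar g_t=0$. Moreover, $\|g(x_1,z_t)\|\le\lambda+\|o_t(x_1)\|$.

In both cases, $\|g(x_t^\lambda,z_t)-\bar g_t\|\le\lambda+\kappa_t$. Applying (3) to the vectors $\hat g_t^\lambda$ now gives
$$\sum_{t\le n}\langle g(x_t^\lambda,z_t),x_t^\lambda-x^\star\rangle\le\frac{nD\lambda}2+\frac{DV_\lambda}{2n\lambda}+N+nD\lambda+DK\le3nD\lambda+DK.$$
By convexity, $e^\lambda\le D(\Gamma+3\lambda+K/n)\le D(5\lambda+Z)\le6D\lambda$. ∎

### C.3 The Testing Phase

The next bound does not depend on the number of tests being added.

**Lemma 6.** *Fix $\lambda$, and let $\nu\le\lambda$ be a $\mathcal G_n$-measurable scale. Then*
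$$\Pr\Big[\nu\ge S_{2n}/n\ \text{ and }\ \Big|\sum_{\nu\le\mu\le\lambda}\hat\Delta^\mu-(e^\nu-e^{2\lambda})\Big|>4D\lambda\Big]\lesssim\psi(\lambda).$$

*Proof.* Again assume $\lambda\ge r$. For $n<t\le2n$, define
$$\zeta_t=\sum_{\nu\le\mu\le\lambda}\langle\hat g_t^\mu,\bar x^\mu-\bar x^{2\mu}\rangle,\qquad\bar\zeta_t=\mathbb E[\zeta_t\mid\mathcal H_t],\qquad d_t=f(\bar x^\nu,z_t)-f(\bar x^{2\lambda},z_t).$$
At most one term of $\zeta_t$ is nonzero. So the martingale sum $N=\sum_{t>n}(\zeta_t-\bar\zeta_t)$ satisfies $\mathbb E[N^2]\le D^2\mathbb E[V_\lambda]$.

A convex Lipschitz function is absolutely continuous along a segment. At almost every point, its derivative along the segment is given by any subgradient. Hence
$$\mathbb E[\langle g(q_t^\mu,z_t),\bar x^\mu-\bar x^{2\mu}\rangle\mid\mathcal H_t]=f(\bar x^\mu,z_t)-f(\bar x^{2\mu},z_t).\tag{12}$$

Suppose that $\nu\ge S_{t-1}/n$. This event is $\mathcal H_t$-measurable, and it holds for every $t$ when $\nu\ge S_{2n}/n$. Each $\mu\in[\nu,\lambda]$ then either lies in $\Lambda_t$ or satisfies $\mu\ge S_{t-1}\ge S_n$. In the latter case, $\bar x^\mu=\bar x^{2\mu}=x_1$. Summing (12) over $\mu$ therefore gives
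$$d_t-\bar\zeta_t=\sum_{\mu\in\Lambda_t\cap[\nu,\lambda]}\mathbb E[\langle o_t(q_t^\mu),\bar x^\mu-\bar x^{2\mu}\rangle\mid\mathcal H_t].$$
For Option I, (10) gives $|d_t-\bar\zeta_t|\le D\kappa_t$. For Option II, the indicator in $o_t$ does not depend on the query point. The right side then equals $d_t\mathbf 1\{t\text{ record}\}$, and the same bound holds.

Finally, apply Lemma 1 with $t_0=n$, the constant sequence $x_t=\bar x^\nu$, and $y=\bar x^{2\lambda}$. Together with Lemma 4, it shows that outside an event of probability $\lesssim\psi(\lambda)$,
$$Z\le\lambda,\qquad|N|\le nD\lambda,\qquad\Big|\frac1n\sum_{t>n}d_t-(e^\nu-e^{2\lambda})\Big|\le D(W_n+2\lambda).$$
Note that $\sum_{\nu\le\mu\le\lambda}\hat\Delta^\mu=\frac1n\sum_{t>n}\zeta_t$. If these three inequalities hold and $\nu\ge S_{2n}/n$, the total error is at most $D(3\lambda+K/n+W_n)\le4D\lambda$. ∎

### C.4 Proof of Theorem 3

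First fix a scale $\mu$. Apply Lemma 5 at $\mu$, and Lemma 6 with $\nu=\lambda=\mu$. Since $\Pr[\mu<S_{2n}/n]\le\Pr[Z>\mu]\le\psi(\mu)$, outside an event of probability $\lesssim\psi(\mu)$ we have
$$\hat\Delta^\mu\le e^\mu-e^{2\mu}+4D\mu\le10D\mu.$$
Thus $\Pr[\mu\text{ does not pass}]\lesssim\psi(\mu)$.

Now fix $\lambda$. Let $\nu$ be the largest scale with $\nu\le\lambda$ and $e^\nu>36D\lambda$, and set $\nu=\lambda$ if there is none. This scale is $\mathcal G_n$-measurable. Outside an event of probability $\lesssim\sum_{\mu\ge\lambda}\psi(\mu)$, the following all hold:

1. $Z\le\lambda$, and every $\mu\ge\lambda$ passes.
2. $e^{2\lambda}\le12D\lambda$.
3. The event in Lemma 6 does not occur for this $\nu$.

We claim that they imply $F(\hat x)-F(x^\star)\le36D\lambda$. If $S_{2n}=0$, then $\hat x=x_1=\bar x^{2\lambda}$, and item 2 suffices. Otherwise, item 1 gives $\hat\lambda\le\lambda$.

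Suppose that $e^{\hat\lambda}>36D\lambda$. Then $e^\nu>36D\lambda$ and $\nu\ge\hat\lambda\ge S_{2n}/n$. By the definition of $\hat\lambda$, every scale in $[\nu,\lambda]$ passes. Items 2 and 3 yield
$$e^\nu\le e^{2\lambda}+\sum_{\nu\le\mu\le\lambda}10D\mu+4D\lambda\le(12+20+4)D\lambda,$$
which is a contradiction. We have shown that
$$\Pr[F(\hat x)-F(x^\star)>36D\lambda]\lesssim\sum_{\mu\ge\lambda}\psi(\mu)\qquad\text{for every }\lambda.$$

Any $e\ge0$ satisfies $e\le\sum_\lambda72D\lambda\,\mathbf 1\{e>36D\lambda\}$. Taking expectations and exchanging the two sums gives
$$\mathbb E[F(\hat x)-F(x^\star)]\lesssim D\sum_\mu\mu\,\psi(\mu)=D\,\mathbb E\Big[\sum_{\mu\le Z}\mu+Z^{3/2}\sum_{\mu>Z}\mu^{-1/2}\Big]\le6D\,\mathbb E[Z].$$
This is (11), which completes the proof. ∎
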